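# Continuous lunches over adaptive algorithms: a conservation law plus a sharp criterion for the (1+1)-ES

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a finite domain, the No-Free-Lunch (NFL) theorem forbids improving a non-repeating algorithm on one function without degrading it on another. Auger and Teytaud showed that the averaging argument behind this theorem breaks down in continuous domains. We ask whether its conclusion survives. A *free lunch over an algorithm* is a second algorithm whose best observed value is stochastically at least as good on every smooth function and at every budget, and strictly better somewhere.

We first prove a conservation law for all non-repeating algorithms: a free lunch leaves the distribution of each iterate unchanged on every smooth function. Free lunches nevertheless exist. Any algorithm whose sampling densities are locally bounded below, such as CMA-ES, is strictly beaten on every non-constant continuous function, at every budget of at least two, by a reordering of its own evaluations. By contrast, no free lunch exists over an algorithm whose sampling densities are bounded and vanish uniformly at its best point. Hence the (1+1) Evolution Strategy (ES), with a continuous and sufficiently decaying mutation density $g$, admits a free lunch if and only if $g(0)>0$.

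For the $(1+\lambda)$-ES, we show that every free lunch only permutes the evaluations, on any smooth function where the expected number of evaluations away from the optimum is finite. For the Gaussian (1+1)-ES with one-fifth rule on the sphere, a free lunch saves a bounded expected number of evaluations, whatever the target precision.

**Key words:** No-Free-Lunch, Dominance, Evolution Strategies, Random Fields, Hypercontractivity.

## 1 Introduction

The NFL theorem of Wolpert and Macready [15] is usually quoted for one consequence: what a search heuristic gains on some problems, it loses on others. The proof averages over all functions on a finite set. Auger and Teytaud [3] proved that no non-trivial measurable random field on $[0,1]$ makes all algorithms equivalent, and Alabert et al. [2] gave another proof under different hypotheses. NFL statements on infinite domains can be recovered by dropping probability, as Rowe et al. [14] do, or by dropping joint measurability, as Lockett and Miikkulainen [10] do.

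These works leave the practical question open. The theorem of [3] says that, for each prior, some two algorithms differ. It does not say whether a given algorithm, such as CMA-ES [9] or the (1+1)-ES, can be improved at no cost on any function, nor by how much. It also concerns the whole vector of observed values, and [2] points out that the best value needs a separate study.

The closest results that we know of take independent sampling as the algorithm to be beaten. Stratified sampling dominates it at a fixed budget (see Zhigljavsky and Žilinskas [16]), and so does an adaptive method when a Lipschitz constant is known [11]. Dependent mutations, such as mirrored sampling [5], speed up evolution strategies on particular functions. However, they alter the later course of the run, and come with no guarantee on other functions. On the negative side, Droste et al. [7] defeat a heuristic on a finite domain by planting optima where it rarely looks. We use this planting idea throughout.

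In this paper both algorithms may be randomized and adaptive. Section 2 gives the definitions. Section 3 proves the conservation law, in a quantitative form that is optimal up to a constant. Section 4 builds a free lunch over every algorithm with full support. Section 5 proves an NFL theorem for algorithms that avoid their best point, and deduces the criterion $g(0)>0$. Section 6 describes the free lunches over elitist evolution strategies and bounds the number of evaluations that they save.

## 2 Preliminaries on dominance

We define free lunches, and then show that a comparison on smooth functions extends to noisy answers.

### 2.1 Algorithms and free lunches

We minimize over $\mathbb R^d$, and $|A|$ denotes Lebesgue measure. An *algorithm* $a$ uses independent uniform seeds $u_1,u_2,\dots$ and Borel maps
$$x_n=a_n(u_1,\dots,u_n,y_1,\dots,y_{n-1}),$$
where $y_t$ is the answer to the query $x_t$. The *proposal* at time $n$ is the law of $x_n$ given the earlier seeds and answers. We write $\mathbb P_a^f$ and $\mathbb E_a^f$ when $y_t=f(x_t)$, and $T_A=\inf\{n:x_n\in A\}$.

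As is usual for NFL theorems, all algorithms are *non-repeating*: if $y_t=f_t(x_t)$ for fixed Borel functions $f_t$, the queries are almost surely distinct.

Let $\mathcal F$ be the set of $C^\infty$ functions that are bounded below. Let $\mathcal F^*$ be the set of functions that agree with a member of $\mathcal F$ on each piece of a finite Borel partition.

**Definition 2.1 (Free lunch).** *The deficit of $b$ with respect to $a$ at budget $N$ is*
$$\varepsilon_N(b,a)=\sup_{f\in\mathcal F,\ y\in\mathbb R}\Big[\mathbb P_a^f\big(\min_{t\le N}f(x_t)\le y\big)-\mathbb P_b^f\big(\min_{t\le N}f(x_t)\le y\big)\Big].$$
*We write $b\succeq_N a$ if $\varepsilon_N(b,a)=0$, and $b\succeq a$ if this holds for all $N$. We call $b$ a free lunch over $a$ if $b\succeq a$ holds and $a\succeq b$ does not.*

On a finite domain, the bracket sums to zero over all functions [15], so there is no free lunch over any algorithm.

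**Example 1 (The $(1+\lambda)$-ES).** The first parent $x_1$ has a bounded density with bounded support, and the initial step size is fixed. With parent $z$ and step size $\sigma$, a generation evaluates $\lambda$ points $z+\sigma\xi$, where the $\xi$ are independent with density $g$. If one of them is strictly better than $z$, the first best one becomes the parent and $\sigma$ is multiplied by $\alpha\ge1$. Otherwise $\sigma$ is multiplied by $\beta\in(0,1)$. We always assume that $g$ is continuous and that $g(\xi)=O(\|\xi\|^{-d-1})$ at infinity. The one-fifth rule used in [3] is $\lambda=1$, $\alpha=2$, $\beta=2^{-1/4}$.

### 2.2 From smooth functions to noisy answers

An *environment* $\kappa$ consists of $f_1,\dots,f_r\in\mathcal F^*$ and Borel weights $\kappa_i\ge0$ with $\sum_i\kappa_i=1$. It answers a query $x$ by $f_i(x)$ with probability $\kappa_i(x)$, using fresh randomness each time.

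**Lemma 2.2.** *For every environment $\kappa$ and every Borel $m:\mathbb R^d\to[0,1]$,*
$$\mathbb E_b^\kappa\prod_{t\le N}m(x_t)\ \le\ \mathbb E_a^\kappa\prod_{t\le N}m(x_t)+\varepsilon_N(b,a).\tag{1}$$
*If $b\succeq_N a$, this holds for every bounded Borel $m\ge0$.*

*Proof.* **Step 1: $\mathcal F$ can be replaced by $\mathcal F^*$ in Definition 2.1.** Let $f=f_i\in\mathcal F$ on $B_i$, where $(B_i)$ is a finite Borel partition. Let $\nu$ be the sum of the laws of $x_1,\dots,x_N$ under $\mathbb P_a^f$ and $\mathbb P_b^f$. Choose compact sets $K_i\subset B_i$ whose union misses $\nu$-mass at most $\eta$. Choose a smooth partition of unity with $\chi_i=1$ on $K_i$. Then $\sum_i\chi_if_i\in\mathcal F$. With probability at least $1-\eta$, each algorithm has the same first $N$ queries and answers on this function as on $f$. Let $\eta\to0$.

**Step 2: a random field.** Fix $y<\min_i\inf f_i$. Partition $\mathbb R^d$ into the dyadic cubes of side $2^{-l}$ in $[-l,l)^d$ and one remaining cell. Give each cell an independent uniform variable in $[0,1]$. For each $x$, lay consecutive intervals of lengths $m(x)\kappa_i(x)$ in $[0,1]$. Put $F_l(x)=f_i(x)$ if the variable of the cell of $x$ falls in the $i$-th interval, and $F_l(x)=y$ if it falls in none. Every realization of $F_l$ is in $\mathcal F^*$.

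Compare a run on $F_l$ with the run in which a fresh variable is drawn at each query. They can be coupled until two queries share a cell. By non-repetition, the probability that this happens by time $N$ tends to $0$ as $l\to\infty$. In the fresh run, the probability of never receiving $y$ is $\mathbb E^\kappa\prod_t m(x_t)$. Averaging Step 1 over $F_l$ and letting $l\to\infty$ gives Eq. 1. The last claim follows by homogeneity in $m$. □

Taking $m=1-\mathbf 1_A$ shows that $b\succeq a$ implies $\mathbb P_b^f(T_A\le N)\ge\mathbb P_a^f(T_A\le N)$ for every $f\in\mathcal F^*$ and every Borel set $A$.

## 3 A conservation law

Let $\nu_{a,N}^f=\frac1N\sum_{t\le N}\mathbb P_a^f(x_t\in\cdot)$. This measure records where $a$ spends its budget on $f$.

**Theorem 3.1 (Conservation law).** *For all algorithms $a,b$, all $N$ and all $f\in\mathcal F^*$,*
$$\varepsilon_N(b,a)\ge\tfrac12\tau^2,\qquad\text{where }\ \tau=\sup_S\big(\nu_{a,N}^f(S)-\nu_{b,N}^f(S)\big).\tag{2}$$
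*In particular, if $b\succeq a$, then for every $n$ and every $f\in\mathcal F^*$, the iterate $x_n$ has the same law under $a$ and under $b$.*

*Proof.* Let $S$ attain the supremum, and let $U$ be the fraction of the first $N$ queries that lie in $S$. Apply Lemma 2.2 to $f$ with $m=\exp(-\tau\mathbf 1_S/N)$. Since $1-v\le e^{-v}\le1-v+v^2/2$ for $v\ge0$,
$$\varepsilon_N(b,a)\ge\mathbb E_b^fe^{-\tau U}-\mathbb E_a^fe^{-\tau U}\ge\tau(\mathbb E_a^fU-\mathbb E_b^fU)-\tau^2/2=\tau^2/2 .$$
If $b\succeq a$, then $N\nu_{a,N}^f=N\nu_{b,N}^f$ for all $N$. Subtract the identities for $N=n$ and $N=n-1$. □

Thus a free lunch changes no criterion based on the last iterate, such as those of [3, Section 5]. For the best iterate, a union bound gives
$$\mathbb P_b^f(T_A\le N)\le N\,\mathbb P_a^f(T_A\le N)+N\sqrt{2\varepsilon_N(b,a)} .$$
If $b$ reaches with constant probability a target that $a$ reaches with probability $o(1/N)$, then $b$ pays with a deficit of order at least $N^{-2}$.

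**The square in Eq. 2 is necessary.** Take two disjoint cubes, $N\ge2$ and $\tau\le1/8$. Let $a$ pick one cube with a fair coin and sample it uniformly $N$ times. Let $b$ pick a cube afresh at each query, with probabilities $\frac12\pm\tau$. Write the fractions of the two cubes lying outside a target as $u(1\pm v)$, and put $w=Nv$.

If $v\le0$, convexity shows that $b$ misses the target no more often than $a$. If $v>0$, the miss probability is at most $u^Ne^{2\tau w}$ for $b$, and at least $u^N\max(1+w^2/4,\,2^{w-1})$ for $a$. The difference is nonpositive for $w\ge4$. For $w\le4$ it is at most $u^N(4\tau w-w^2/4)$. Hence $\varepsilon_N(b,a)\le16\tau^2$.

For comparison-based algorithms, the price is already paid on unimodal functions.

**Proposition 3.2.** *Let $d\ge2$, let $a$ and $b$ use only comparisons, and let $f\in\mathcal F$ almost surely produce no ties under either algorithm. Then Eq. 2 remains true when the deficit is computed only over the functions $\|\pi(x)\|^2$, where $\pi$ is a smooth diffeomorphism of $\mathbb R^d$.*

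*Proof.* We may assume $f\ge3$. For any $\eta>0$, a realization of $F_l$ in the proofs above gives a Borel set $A$ with
$$\mathbb P_a^f(T_A\le N)-\mathbb P_b^f(T_A\le N)\ge\tau^2/2-\eta.$$
Let $F=1$ on $A$ and $F=f$ elsewhere, and let $\nu=\nu_{a,N}^f+\nu_{b,N}^f$. It suffices to approximate $F$ in $\nu$-measure by functions $\|\pi\|^2$. Indeed, as there are no ties, the runs then agree up to time $\min(T_A,N)$ with probability tending to one, and the level $y=2$ detects $A$.

Now $F$ is close in $\nu$-measure to a function that is a positive constant on each of finitely many disjoint closed cubes, which carry nearly all of $\nu$. For $d\ge2$, a diffeomorphism can send their centers to any distinct points. By first shrinking each cube towards its center, we can send it into any prescribed thin spherical shell. □

## 4 Free lunches for algorithms with full support

We say that $a$ has *full support* if, for each $n$ and each cube $K$, there is $c>0$ with the following property. Whenever the earlier queries lie in $K$, the proposal at time $n$ is at least $c$ times Lebesgue measure on $K$.

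This holds for Example 1 with $g>0$, and for simulated annealing with Gaussian steps of prescribed variances. It also holds for CMA-ES [9]. For each of the finitely many rankings, its mean and its positive definite covariance are continuous functions of the earlier queries.

**Theorem 4.1 (Free lunch).** *Let $a$ have full support. There is an algorithm $b$, whose run is a run of $a$ with at most one exchange of two consecutive queries, such that*
$$\mathbb P_b^f(T_A\le N)\ge\mathbb P_a^f(T_A\le N)$$
*for all Borel $f$, all Borel $A$ and all $N$. The inequality is strict whenever $N\ge2$ and both $A$ and its complement have positive measure.*

Stratifying the mutations of $a$ would change its later iterates, which Theorem 3.1 forbids. We therefore stratify only the order of evaluation. To obtain points that can be reordered, we use Nummelin's splitting [12].

**Lemma 4.2.** *Let $B,B'$ be disjoint cubes of equal size in a cube $K$, let $\nu$ be uniform on $B\cup B'$, and let $0<c<1$. Suppose that the proposals of $a$ at times $t,t+1,t+2$ are at least $c\nu$ whenever the earlier queries lie in $K$. Then there is a reordering $b$ of $a$ such that, for all Borel $f$ and $A$, the difference $\mathbb P_b^f(T_A\le N)-\mathbb P_a^f(T_A\le N)$ is zero for $N\ne t+1$. For $N=t+1$ it equals*
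$$\tfrac18c^3(p-p')^2\ \mathbb P_a^f(x_1,\dots,x_{t-1}\in K\setminus A),\tag{3}$$
*where $p=|B\setminus A|/|B|$ and $p'=|B'\setminus A|/|B'|$.*

*Proof.* Each of these proposals can be written $c\nu+(1-c)\nu'$. So $a$ can be simulated by tossing a coin of bias $c$, drawing the point from $\nu$ on heads and from $\nu'$ on tails, and then drawing the seed from its conditional law given the point.

Toss the three coins in advance. Suppose that $x_1,\dots,x_{t-1}\in K$ and that all three coins show heads. Then $x_t,x_{t+1},x_{t+2}$ are independent with law $\nu$ whatever the answers, so $b$ can draw them before evaluating any. If their cubes are $(B,B,B')$ or $(B',B',B)$, then $b$ evaluates the third point before the second. It hands the answers to $a$ in the original order. In all other cases $b$ follows $a$.

The set of evaluated points differs only at time $t+1$. Each of the two patterns has conditional probability $1/8$. They lower the probability of missing $A$ by $p^2-pp'$ and $p'^2-pp'$ respectively. Summing gives Eq. 3. □

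*Proof of Theorem 4.1.* Consider the countably many choices of $t$, of $K=[-k,k]^d$, and of disjoint dyadic cubes $B,B'\subset K$ of equal size. Pick one at random, giving each a positive probability, and apply Lemma 4.2. Every term in Eq. 3 is nonnegative.

Suppose that $A$ and its complement have positive measure. Lebesgue's density theorem gives $B,B'$ with $p\ne p'$. For $t=N-1$ and $K$ large, full support makes the last factor of Eq. 3 positive. □

**Corollary 4.3.** *Let $a$ and $b$ be as in Theorem 4.1, let $N\ge2$, and let $\ell$ be bounded and strictly increasing. Let $f$ be a measurable random field which, with positive probability, is not almost everywhere constant. Then $\mathbb E\,\ell(\min_{t\le N}f(x_t))$ is strictly smaller for $b$ than for $a$.*

*Proof.* For each realization of $f$, the two laws of the best value are stochastically ordered. They are distinct if the realization is not almost everywhere constant. □

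In [3], the two algorithms may depend on the prior and are only shown to differ. Here $a$ is prescribed, and a single $b$ is better for all these priors.

## 5 No free lunch for algorithms that avoid their best point

Fix a budget $N$ and consider the proposals of $a$ at times $2,\dots,N$. Let $\psi(\delta)$ be the supremum of the mass that they give to a cube of side $\delta$. Let $\varphi(\delta)$ be the same supremum, restricted to pasts with a unique best point and to cubes containing that point. We say that $a$ *avoids its best point* if one of the following holds:

- $\varphi(\delta)=0$ for some $\delta>0$;
- $\psi(\delta)=O(\delta^d)$ and $\varphi(\delta)=o(\delta^d)$ as $\delta\to0$.

The algorithm is free to sample near all its other earlier points.

**Theorem 5.1 (Continuous NFL).** *Suppose that $a$ avoids its best point, and let $b$ be any algorithm with $b\succeq_N a$. Then, on every $f\in\mathcal F^*$, the set $\{x_1,\dots,x_N\}$ has the same law under $a$ and under $b$.*

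We use Bonami's inequality [4, 13]: a polynomial $P$ of degree at most $j$ in independent uniform signs satisfies $\|P\|_4\le3^{j/2}\|P\|_2$. By Hölder's inequality, this implies
$$\|P\|_2\le3^j\|P\|_1.\tag{4}$$

*Proof.* For an algorithm $c$ and an environment $\kappa$, let $M_j^{c,\kappa}$ be the sum of the laws of $(x_{t_1},\dots,x_{t_j})$ over all ordered $j$-tuples of distinct times in $\{1,\dots,N\}$. Put $\Delta_j^\kappa=M_j^{a,\kappa}-M_j^{b,\kappa}$. Then, for bounded $h$,
$$\mathbb E_a^\kappa\prod_{t\le N}(1+h(x_t))-\mathbb E_b^\kappa\prod_{t\le N}(1+h(x_t))=\sum_{i=1}^N\frac{\Delta_i^\kappa(h^{\otimes i})}{i!}.\tag{5}$$

It suffices to show that all the $\Delta_j^\kappa$ vanish. Suppose not. Take the least $j$ such that $\Delta:=\Delta_j^\kappa\neq0$ for some environment $\kappa$. Then the terms $i<j$ of Eq. 5 vanish in every environment. We reach a contradiction in four steps.

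**Step 1: positivity.** Apply Lemma 2.2 with $m=1+sh$, divide by $s^j$, and let $s\downarrow0$. This gives $\Delta(h^{\otimes j})\ge0$ for every bounded $h$. If $j$ were odd, replacing $h$ by $-h$ and polarizing would give $\Delta=0$. So $j$ is even.

**Step 2: $\Delta$ does not depend on the answers at its own $j$ points.** Fix $w\in\mathcal F^*$. For $J\subset\{1,\dots,N\}$, let $\mathbb E^J$ refer to the run answered by $w$ at the times in $J$, and by $\kappa$ at other times. Define $\widetilde M^c$ like $M_j^{c,\kappa}$, but take the law of each tuple in the run with $J=\{t_1,\dots,t_j\}$. We claim that
$$\Delta=\widetilde M^a-\widetilde M^b,\qquad\text{and therefore}\qquad\Delta\le\widetilde M^a.\tag{6}$$

Let $p\ge0$ be a bounded Borel function. Let $\kappa_s$ be the environment that answers by $w$ with probability $sp/(1+sp)$, and like $\kappa$ otherwise. Summing over the set of times at which $w$ is used gives
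$$\mathbb E_c^{\kappa_s}\prod_{t\le N}(1+sp(x_t))=\sum_Js^{|J|}\,\mathbb E_c^J\prod_{t\in J}p(x_t).$$
The coefficient of $s^j$ on the right is $\widetilde M^c(p^{\otimes j})/j!$.

The laws of the first $N$ queries under $\kappa_s$ and under $\kappa$ are within $O(s)$ in total variation. By Eq. 5 and the minimality of $j$, the difference of the left sides for $a$ and $b$ is therefore $s^j\Delta(p^{\otimes j})/j!+O(s^{j+1})$. So the two sides of the equality in Eq. 6 agree on every $p^{\otimes j}$. Both are symmetric measures, so they are equal by polarization.

**Step 3: choosing answers that prevent close pairs.** Fix $K=[-k,k)^d$. Cut it into dyadic cubes $B_1,\dots,B_L$ of side $\delta$, so that $L=|K|\delta^{-d}$. Take $y$ below all values of the functions of $\kappa$. Let $w=y-l$ on $B_l$, and $w=y$ outside $K$. Let $E\subset K^j$ be the set of tuples with an even number of entries in each $B_l$.

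Fix $J$ of size $j$, and suppose that $(x_t)_{t\in J}\in E$. At least $j/2$ of these queries fall in the cube of an earlier query. Now consider the cube of largest index that they occupy. When the second of them in this cube is drawn, the first is the unique best point of the run. So one of the $j/2$ queries falls in the cube of the current best point.

Take a union bound over the times involved, and condition successively on the past. With $C$ depending only on $N$, we get
$$\widetilde M^a(E)\le C\,\varphi(\delta)\,\psi(\delta)^{j/2-1}=o(\delta^{dj/2}).\tag{7}$$

**Step 4: random signs.** Let $\zeta_1,\dots,\zeta_L$ be independent uniform signs. Put $h=\sum_l\zeta_l\mathbf 1_{B_l}$ and $P(\zeta)=\Delta(h^{\otimes j})$. By Step 1, $P\ge0$. Since $\mathbb E\,h^{\otimes j}=\mathbf 1_E$, Eqs. 6 and 7 give
$$\|P\|_1=\mathbb EP=\Delta(E)=o(\delta^{dj/2}).$$
For distinct $l_1,\dots,l_j$, the Fourier coefficient of $\zeta_{l_1}\cdots\zeta_{l_j}$ in $P$ is $j!\,\Delta(B_{l_1}\times\dots\times B_{l_j})$. By the Cauchy–Schwarz inequality, Parseval's identity and Eq. 4,
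$$\sum_{l_1,\dots,l_j\text{ distinct}}|\Delta(B_{l_1}\times\dots\times B_{l_j})|\le L^{j/2}\|P\|_2\le3^jL^{j/2}\|P\|_1=o(1).$$

Let $\delta\to0$. As $k$ is arbitrary, $\Delta$ vanishes on every product of $j$ disjoint dyadic cubes. Hence it vanishes on the open set of tuples with distinct entries. By non-repetition it has no mass elsewhere. So $\Delta=0$, a contradiction. □

**Corollary 5.2 (Criterion for the (1+1)-ES).** *There is a free lunch over the (1+1)-ES of Example 1 if and only if $g(0)>0$.*

*Proof.* The step size takes finitely many values before any given time. If $g(0)=0$, the boundedness and continuity of $g$ show that the strategy avoids its best point. Theorem 5.1 then applies at every budget.

If $g(0)>0$, take a small cube $K$ with $\mathbb P(x_1\in K)>0$. The hypothesis of Lemma 4.2 holds for $t=2$. Choose $B$ closed, with $\mathbb P(x_1\in K\setminus B)>0$. The set $A=B$ is the zero set of a smooth nonnegative function, and Eq. 3 is positive for it. □

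## 6 What the free lunch is worth for elitist strategies

In this section $a$ is the $(1+\lambda)$-ES of Example 1, and $b$ is any algorithm with $b\succeq a$. The algorithm $b$ may use exact values, the whole archive and unlimited computation. Put
$$\Lambda^f(A)=\sum_{n\ge1}\mathbb P_a^f(x_n\in A).$$
This measure is absolutely continuous. By Theorem 3.1, it is the same for $b$ when $f\in\mathcal F^*$.

### 6.1 Free lunches are permutations

**Theorem 6.1.** *Let $f\in\mathcal F$. Suppose that there is a point $x^*$ such that $\Lambda^f$ is finite on every compact set not containing $x^*$. Then, on $f$:*

1. *The set $\{x_1,x_2,\dots\}$ has the same law under $a$ and under $b$.*
2. *For every bounded open set $O\ni x^*$ whose boundary has measure zero,*
$$\mathbb E_bT_O\le\mathbb E_aT_O\le\mathbb E_bT_O+\lambda-1+\mathbb E_a\sum_{t<T_O}\min\Big(1,\frac{C_0|O|}{\operatorname{dist}(x_t,O)^d}\Big),\tag{8}$$
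*where $C_0$ depends only on $g$, $\beta$ and $\lambda$.*

We first describe how $a$ reacts to a planted optimum. Fix $y<\inf f$. Let $f_A$ equal $y$ on $A$ and $f$ elsewhere.

Attach to each query $x_t$ of the run on $f$ a *branch*. This is the sequence of queries that $a$ would make if $x_t$ became the parent and were never improved. A run on $f_A$ follows the run on $f$ until the end of the generation containing $T_A$, and then follows the branch of $x_{T_A}$.

Given the run on $f$, the points of a branch are independent, and their step sizes decrease geometrically. For some $\sigma>0$, the sum of their densities at $x_t+v$ is
$$\lambda\sum_{s\ge0}(\sigma\beta^s)^{-d}g\big(v/(\sigma\beta^s)\big)\le C_0\|v\|^{-d}.\tag{9}$$
The bound is uniform in $\sigma$, because $\|\xi\|^dg(\xi)\le C\min(\|\xi\|,\|\xi\|^{-1})$.

**Lemma 6.2.** *If $f\in\mathcal F^*$, $O$ is bounded and open, and $\Lambda^f(O)<\infty$, then $\mathbb P_a^f(T_O<\infty)=\mathbb P_b^f(T_O<\infty)$.*

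*Proof.* Write $\Lambda=\Lambda^f$ and $D(A)=\mathbb P_b^f(T_A<\infty)-\mathbb P_a^f(T_A<\infty)$, which is nonnegative. Let $V(G)$ be the total number of queries in $G$. We fill $O$ with small cubes while controlling $D$.

**Step 1: adding one set.** Let $A,G$ be disjoint finite unions of closed cubes. We claim that
$$D(A\cup G)\le D(A)+\mathbb E_a^{f_A}(V(G)-1)_+.\tag{10}$$

On $f_A$, once $a$ hits $A$, its parent becomes an interior point of $A$ almost surely. This parent is never replaced, and the step size tends to zero. Hence $\mathbb P_a^{f_A}(x_n\in A)\to\mathbb P_a^f(T_A<\infty)$. By Theorem 3.1, $\mathbb P_b^{f_A}(x_n\in A)$ has the same limit. Therefore
$$\mathbb P_b^{f_A}(T_A<\infty,\ x_n\notin A)\to D(A).$$
Let $f'$ equal $y-1$ on $G$ and $f_A$ elsewhere. The same argument on $f'$, for the sets $A\cup G$ and $G$, gives
$$\mathbb P_b^{f'}(T_{A\cup G}<\infty,\ x_n\notin A\cup G)\to D(A\cup G),$$
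$$\mathbb P_b^{f'}(T_G<\infty,\ x_n\notin G)\to\mathbb P_b^{f_A}(T_G<\infty)-\mathbb P_a^{f_A}(T_G<\infty).$$
A run on $f'$ that never meets $G$ is also a run on $f_A$. So $D(A\cup G)$ is at most $D(A)$ plus the last limit. Finally, Theorem 3.1 gives $\mathbb P_b^{f_A}(T_G<\infty)\le\mathbb E_b^{f_A}V(G)=\mathbb E_a^{f_A}V(G)$. This proves Eq. 10.

**Step 2: adding a sparse grid.** Let $A\subset O$ be as above, let $Q\subset O\setminus A$ be a finite union of closed dyadic cubes, and let $0<\rho<1/2$. Cut $Q$ into dyadic cubes of side $\delta$. Let $G_1,\dots,G_r$ be the concentric closed cubes of side $\rho\delta$, and let $G$ be their union. We claim that, as $\delta\to0$,
$$D(A\cup G)\le D(A)+C_1\rho^{2d}\Lambda(G)+o(1),\tag{11}$$
where $C_1$ depends only on $C_0$ and $d$.

Add the $G_i$ one at a time, using Eq. 10. Let $V_0$ count the queries of the run on $f$, and let $V_t$ count those of the branch of $x_t$. Put $I_i=\{t:x_t\in(A\cup G)\setminus G_i\}$. The $i$-th error term is at most the expectation of
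$$(V_0(G_i)-1)_+\ +\ \mathbf 1\{V_0(G_i)\ge1\text{ and }V_t(G_i)\ge1\text{ for some }t\in I_i\}\ +\ \sum_{t\in I_i}(V_t(G_i)-1)_+ .$$

Summed over $i$, each of the first two terms is at most $V_0(O)$, which is integrable. The run on $f$ has finitely many points in $O$, and they are distinct. So the first sum vanishes for small $\delta$. By Eq. 9, the second sum tends to zero in probability. Both expectations therefore tend to zero.

For the third term, independence and Eq. 9 give, conditionally on the run on $f$,
$$\mathbb E(V_t(G_i)-1)_+\le(\mathbb EV_t(G_i))^2\le C_0^2(\rho\delta)^{2d}\operatorname{dist}(x_t,G_i)^{-2d}.$$
If $x_t\in A$, the sum over $i$ is uniformly $O(\delta^d)$, since $A$ and $Q$ are at positive distance. If $x_t\in G$, the sum over the cubes not containing $x_t$ is at most
$$C_0^2(2\rho)^{2d}\sum_{k\in\mathbb Z^d\setminus\{0\}}\|k\|_\infty^{-2d}=:C_1\rho^{2d}.$$
The expected numbers of such times $t$ are $\Lambda(A)<\infty$ and $\Lambda(G)$ respectively. This proves Eq. 11.

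**Step 3: exhausting $O$.** Suppose $\Lambda(O\setminus A)>0$, and choose $Q$ with $\Lambda(Q)\ge\frac12\Lambda(O\setminus A)$. As $\Lambda$ has an integrable density on $O$, we have $\Lambda(G)\to\rho^d\Lambda(Q)$. So for small $\delta$,
$$\Lambda(G)\ge\tfrac13\rho^d\Lambda(O\setminus A)\qquad\text{and}\qquad D(A\cup G)\le D(A)+2C_1\rho^{2d}\Lambda(G).$$
Iterating from the empty set gives sets $A_k$ with $\Lambda(O\setminus A_k)\to0$ and $D(A_k)\le2C_1\rho^{2d}\Lambda(O)$. Since $D(O)\le D(A_k)+\Lambda(O\setminus A_k)$, we get $D(O)\le2C_1\rho^{2d}\Lambda(O)$. Let $\rho\to0$. □

*Proof of Theorem 6.1.* Almost surely neither algorithm queries $x^*$. Their queries form locally finite simple point processes on $\mathbb R^d\setminus\{x^*\}$. By the Rényi–Mönch theorem [6], the law of such a process is determined by its probabilities of missing relatively compact open sets. So Lemma 6.2 proves the first assertion.

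The left inequality of Eq. 8 follows from Lemma 2.2. For the right one, let $K$ be a finite union of closed dyadic cubes disjoint from $\overline O$. Let $A\subset K$ be a finite union of closed cubes.

By Eq. 9, $\Lambda^{f_A}$ is finite on compact subsets of $O\setminus\{x^*\}$. Apply Lemma 6.2 to $f_A$ and to open sets increasing to $O\setminus\{x^*\}$. This shows that $\mathbb P^{f_A}(T_O<\infty)$ is the same for $a$ and $b$. By the first assertion, so is $\mathbb P^f(T_O<\infty,T_A=\infty)$. Their difference is $\mathbb P^{f_A}(T_O<\infty,T_A<\infty)$, so
$$\mathbb P_b^f(T_O<T_A<\infty)\le\mathbb P_a^{f_A}(T_O<\infty,\ T_A<\infty)\le\mathbb E_a^f\sum_t\mathbf 1_A(x_t)\,q_t.\tag{12}$$
Here $q_t=1$ if $t>T_O$ or if $t$ belongs to the generation of $T_O$. Otherwise $q_t$ is the minimum in Eq. 8, which by Eq. 9 bounds the probability that the branch of $x_t$ meets $O$.

Let $V^-$ and $V^+$ count the queries in $K$ before and after $T_O$, on $f$. Cut $K$ into dyadic cubes of side $\delta$, and put each in $A$ independently with probability $p$. Average Eq. 12 over $A$ and let $\delta\to0$. Writing $R$ for the last expectation in Eq. 8, we obtain
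$$\mathbb E_b\Big[(1-p)^{V^-}\big(1-(1-p)^{V^+}\big)\Big]\le p\,(\mathbb E_aV^++\lambda-1+R).$$
Divide by $p$ and let $p\to0$. Fatou's lemma gives $\mathbb E_bV^+\le\mathbb E_aV^++\lambda-1+R$.

For both algorithms, $\mathbb EV^-+\mathbb EV^+=\Lambda^f(K)<\infty$. Hence $\mathbb E_aV^-\le\mathbb E_bV^-+\lambda-1+R$. As $K$ increases to the complement of $\overline O$, the count $V^-$ increases to $T_O-1$. This proves Eq. 8. □

### 6.2 Application to the sphere function

On sphere functions, the optimal algorithm of [3] needs a number of evaluations that does not depend on the precision $r$. The (1+1)-ES needs a number of order $\log(1/r)$ [1]. Only a bounded part of this gap can be closed for free.

**Theorem 6.3.** *Let $a$ be the (1+1)-ES with standard Gaussian mutations and $\alpha\beta>1$, as under the one-fifth rule. Let $f(x)=\|x-x^*\|^2$, and let $T(r)$ be the time of the first query within distance $r$ of $x^*$. There is a constant $C$, depending only on $a$ and $f$, such that for every $b\succeq a$ and every $0<r\le1$,*
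$$0\le\mathbb E_a^fT(r)-\mathbb E_b^fT(r)\le C .$$

*Proof.* We may take $x^*=0$. Let $z_t$ and $\sigma_t$ be the parent and the step size after $t$ queries. Constants below do not depend on $r$.

**Step 1: a drift estimate.** We show that
$$\mathbb E_a\sum_{t<T(r)}\|z_t\|^{-1/2}\le Cr^{-1/2}.\tag{13}$$
As in [1], we use a potential that penalizes an ill-adapted step size, together with an additive drift argument [8]. Put $u=\ln(\sigma/\|z\|)$ and $W=\|z\|^{-1/2}(1-\gamma|u|)$, with $\gamma>0$ to be chosen.

In one step, $\ln\|z\|$ decreases by some $J\ge0$, and $\ln\sigma$ changes by $S\in\{\ln\alpha,\ln\beta\}$. The law of $(J,S)$ depends only on $u$. The new value of $u$ is $u+S+J$, so the new potential $W'$ satisfies
$$\|z\|^{1/2}\,\mathbb E(W'-W)\ge\mathbb E(e^{J/2}-1)+\gamma H(u),$$
where
$$H(u)=\mathbb E\big(|u|-|u+S|\big)-\mathbb E\big[(e^{J/2}-1)|u+S|+Je^{J/2}\big].$$

We have $e^J=\max(1,\|e_1+e^u\xi\|^{-1})$ in law, with $e_1$ a unit vector. So the second expectation in $H$ is continuous in $u$. It is $O(|u|e^u)$ as $u\to-\infty$, and $O(ue^{-du})$ as $u\to+\infty$. In these two limits the success probability tends to $1/2$ and to $0$. Hence $H$ tends to $\frac12\ln(\alpha\beta)>0$ and to $-\ln\beta>0$ respectively.

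Thus $H$ is bounded, and exceeds a positive constant outside a compact interval. On that interval $\mathbb E(e^{J/2}-1)$ is bounded below by a positive constant. For small $\gamma$, we get $\mathbb E(W'-W)\ge c\|z\|^{-1/2}$ with $c>0$. Summing up to time $n'=\min(T(r),n)$ gives
$$c\,\mathbb E\sum_{t<n'}\|z_t\|^{-1/2}\le\mathbb E\|z_{n'}\|^{-1/2}+\mathbb E|W_1|.$$
Both $\mathbb E|W_1|$ and $\mathbb E\|x_1\|^{-1/2}$ are finite, by the assumption on $x_1$.

It remains to bound the overshoot. If $\|z\|>r$, the ball of radius $r/4$ centered at $3rz/(4\|z\|)$ lies in the target. All its points are closer to $z$ than any point of norm at most $r/4$. So, given that the next query hits the target, its norm is at most $sr$ with probability at most $(4s)^d$. Hence $\mathbb E\|z_{n'}\|^{-1/2}\le Cr^{-1/2}$. Letting $n\to\infty$ proves Eq. 13.

**Step 2: the hypothesis of Theorem 6.1.** By Eq. 13, the times with $r<\|z_t\|\le2r$ contribute $O(r^{1/2})$ to $\sum_t\mathbb E\|z_t\|^{1/2}$. The times with $\|z_t\|>1$ contribute a finite amount, since $z_t$ is bounded. So this series converges.

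The success probability is at most $\min(1,C(\|z_t\|/\sigma_t)^d)\le C'(\|z_t\|/\sigma_t)^{1/2}$. Therefore
$$\mathbb E\sigma_{t+1}^{1/2}\le\beta^{1/2}\,\mathbb E\sigma_t^{1/2}+C''\,\mathbb E\|z_t\|^{1/2}.$$
It follows that $\sum_t\mathbb E\sigma_t^{1/2}$ and $\sum_t\mathbb E\|x_t\|^{1/2}$ converge. By Markov's inequality, $\Lambda^f$ is finite outside every ball around $0$.

**Step 3: conclusion.** Apply Eq. 8 to the open ball of radius $r$. Since $\|x_t\|\ge\|z_t\|$, the summand is at most $C(r/\|z_t\|)^{1/2}$. Eq. 13 bounds the expected sum by a constant. □

## 7 Conclusion

We have studied when a given non-repeating algorithm on a continuous domain can be improved without loss on any smooth function. Table 1 summarizes the results.

| Algorithm $a$ | Free lunch over $a$? | What every $b\succeq a$ preserves |
|---|---|---|
| Arbitrary | Depends on $a$ | The law of each iterate |
| Full support (e.g. CMA-ES) | Yes, strict on every non-constant continuous function | The law of each iterate |
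| Avoids its best point | No | The law of $\{x_1,\dots,x_N\}$ |
| (1+1)-ES of Example 1 | If and only if $g(0)>0$ | The law of $\{x_1,x_2,\dots\}$, under the hypothesis of Theorem 6.1 |

Table 1: Free lunches over a given algorithm.

Continuous lunches are therefore free in a stronger sense than in [3], since standard heuristics can be beaten for all non-trivial priors at once. They are also small. They cannot move search effort from one region to another, and over the Gaussian (1+1)-ES on the sphere they save a bounded number of evaluations.

These results have three limits. First, Theorems 4.1 and 5.1 give a complete criterion for the (1+1)-ES, but some algorithms satisfy neither hypothesis. Second, Theorems 5.1 and 6.1 concern exact dominance: unlike Eq. 2, they give no lower bound on the deficit of an algorithm that violates their conclusion. Third, Section 6 relies on elitism, and we do not know whether every free lunch over CMA-ES is a permutation.
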